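# A Short Proof for Online Combinatorial Optimization with Group Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that makes one combinatorial decision for several groups of users must balance total reward against each group's share. Golrezaei, Niazadeh, Patel and Susan showed that an approximate no-regret oracle, paired with an online linear optimizer, achieves both goals approximately. We prove their theorem, with the same algorithm and constants, by one chain of three inequalities: one for each oracle and one for feasibility. The proof forms no Lagrangian, optimizes over no multipliers and cites no other result. It is a reduced form of the known primal-dual argument. The same chain sharpens the fairness bound and determines the algorithm's worst-case limiting violation.

## 1 Introduction

Marketplaces often show the same ranking or assortment to users with different tastes, so the choice with the largest total reward may serve some group badly. One remedy is to promise each group a minimum average reward. Keeping this promise is difficult when rewards must be learned and the underlying problem can only be solved approximately.

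[Golrezaei *et al.*, 2024] reduce this task to its single-group version. One online algorithm chooses weights for the groups, and another chooses actions for the weighted reward. Their main theorem bounds the regret and the fairness violation in terms of the regrets of these two algorithms. We shorten its proof by working directly with the loss of the algorithm that chooses the weights.

### 1.1 Problem Formulation and Examples

There are $L$ groups, $T$ rounds, an action set $\mathcal C$, and a class $\mathcal F$ of functions closed under non-negative linear combinations. In round $t$ the learner picks $x_t\in\mathcal C$, and the environment picks $f_t=(f_t^1,\dots,f_t^L)$ with $f_t^i\in\mathcal F$ and $f_t^i:\mathcal C\to[0,f_{\max}]$. The learner then observes $f_t$ (**full information**) or only $f_t(x_t)$ (**bandit information**). All functions are assumed measurable.

Let $\mathcal H_t$ be the history of functions and actions before round $t$. The environment may use this history, but it does not see the learner's current choices, and its mean is a fixed function $f=(f^1,\dots,f^L)$:

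$$
\mathbb E\big[f_t(x)\mid \mathcal H_t,\ \text{the learner's choices in round }t\big]=f(x)\qquad\text{for all }x\in\mathcal C. \tag{1}
$$

For a distribution $P\in\Delta(\mathcal C)$ and a function $h$, write $h(P)=\mathbb E_{x\sim P}[h(x)]$. Given thresholds $\tau\in[0,f_{\max}]^L$, the benchmark is

$$
\text{ONLINE-OPT}=\max\big\{\langle\mathbf 1,f(P)\rangle:\ P\in\Delta(\mathcal C),\ f(P)\ge\tau\big\}, \tag{2}
$$

where vectors are compared coordinatewise. For an approximation factor $\gamma\in(0,1]$, the learner seeks average total reward $\gamma\cdot\text{ONLINE-OPT}$, and average reward $\gamma\tau^i$ for each group $i$.

**Running Examples.** In online routing, $\mathcal C$ is a set of paths, rewards add along edges, and $\gamma=1$. In online monotone submodular maximization, $\mathcal C$ consists of the sets of size at most $k$, and $\gamma=1-1/e$.

### 1.2 Our Contributions

- We give a short, self-contained proof of Theorem 1 of [Golrezaei *et al.*, 2024], for arbitrary oracles and both kinds of feedback.
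- The original statement uses conditional expectations. Our proof covers both the version in expectation and the pathwise version with conditional regrets. Mixing the two gives a claim that can fail with positive probability (Example 2), but holds with high probability up to a vanishing term (Remark 2).
- The same argument bounds the *sum* of the groups' violations, with the smaller slack $\frac{L-1}{L+\delta}\,\delta f_{\max}$ in place of $\delta f_{\max}$ (Corollary 1). This constant is optimal for the algorithm (Example 1).

## 2 Related Work

Solving games by no-regret play goes back at least to [Freund and Schapire, 1996]. For offline constrained problems, [Agarwal *et al.*, 2018] and [Cotter *et al.*, 2019] first obtain an approximate equilibrium of a Lagrangian game and then convert it into optimality and feasibility bounds. [Chen *et al.*, 2017] use multiplicative approximation oracles in a related robust problem. Online, [Immorlica *et al.*, 2019] pair black-box primal and dual learners for knapsack constraints. [Castiglioni *et al.*, 2022] and [Slivkins *et al.*, 2024] extend that scheme to more general constraints.

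Two analyses are closest to ours. [Mahdavi *et al.*, 2012a; Mahdavi *et al.*, 2012b] add primal and dual regret inequalities for specific algorithms, optimize over a regularized multiplier, and bound the violation using a trivial lower bound on regret. [Golrezaei *et al.*, 2024] bound an averaged Lagrangian from both sides, with an infimum over multipliers in the upper bound, and then extract each guarantee from that infimum. Our comparison is with the proof sketch in their proceedings paper; we have not seen their full version.

We borrow from these works. The joint inequality for regret and violation, and the trivial lower bound on regret, appear in Mahdavi *et al.* Testing only zero and scaled coordinate vectors appears in Agarwal *et al.* Our simplification is to remove the objects that lie between the hypotheses and the conclusion: the Lagrangian, the equilibrium, and the optimization over multipliers.

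## 3 The Algorithm and Theoretical Guarantees

We first recall the two oracles and the algorithm of [Golrezaei *et al.*, 2024].

**Definition 1** ($\gamma$-no-regret Online Oracle). *An oracle $\mathcal Z$ chooses $P_t\in\Delta(\mathcal C)$ from feedback on $g_1,\dots,g_{t-1}\in\mathcal F$. Its $\gamma$-average regret is*

$$
\sup_{x\in\mathcal C}\ \frac1T\sum_{t\in[T]}\big(\gamma g_t(x)-g_t(P_t)\big).
$$

**Definition 2** (No-regret OLO Oracle). *An online linear optimization (OLO) oracle $\mathcal A$ chooses $\alpha_t$ in a set $\mathcal X\subset\mathbb R^L$ from the loss vectors $\ell_1,\dots,\ell_{t-1}$. Its average regret is*

$$
\sup_{a\in\mathcal X}\ \frac1T\sum_{t\in[T]}\langle\alpha_t-a,\ell_t\rangle .
$$

Each oracle is *no-regret* if its regret has an upper bound tending to zero as $T\to\infty$.

> **Algorithm 1** [Golrezaei *et al.*, 2024]
>
> **Input:** $\delta>0$, an oracle $\mathcal Z$, and an oracle $\mathcal A$ on $[0,L/\delta]^L$ started at $\alpha_1=(L/\delta)\mathbf 1$.
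>
> For $t=1,\dots,T$:
> 1. Obtain $P_t$ from $\mathcal Z$ and play a fresh sample $x_t\sim P_t$.
> 2. Send $\ell_t:=f_t(x_t)-\gamma\tau$ to $\mathcal A$ and obtain $\alpha_{t+1}$.
> 3. Send $g_t:=\langle\mathbf 1+\alpha_t,f_t\rangle$ to $\mathcal Z$. Under bandit information, send only $g_t(x_t)$.

For a random sequence $X_1,\dots,X_T$, fix either of the following meanings for its average:

$$
\bar{\mathbb E}[X_t]:=\frac1T\sum_{t\in[T]}\mathbb E[X_t]\quad\text{(expected)},\qquad
\bar{\mathbb E}[X_t]:=\frac1T\sum_{t\in[T]}\mathbb E[X_t\mid\mathcal H_t]\quad\text{(conditional)}.
$$

We say that the oracles have regrets $R^{\mathcal Z}=R^{\mathcal Z}(T)$ and $R^{\mathcal A}=R^{\mathcal A}(T)$ if

$$
\bar{\mathbb E}\big[\gamma g_t(P)-g_t(x_t)\big]\le R^{\mathcal Z}\qquad\text{for each fixed }P\in\Delta(\mathcal C), \tag{3}
$$

$$
\bar{\mathbb E}\langle\alpha_t-a,\ell_t\rangle\le R^{\mathcal A}\qquad\text{for each fixed }a\in[0,L/\delta]^L. \tag{4}
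$$

Any bounds on the regrets in Definitions 1 and 2, whether sure or in expectation, give the expected version of (3) and (4). This is because $x_t\sim P_t$, and a fixed comparator does no better than the best one in hindsight. In the conditional version, $R^{\mathcal Z}$ and $R^{\mathcal A}$ may be random, and all inequalities hold almost surely.

**Theorem 1** [Golrezaei *et al.*, 2024]. *Let problem (2) be feasible, and let the oracles in Algorithm 1 have regrets $R^{\mathcal Z}$ and $R^{\mathcal A}$. Then the average reward vector $u:=\bar{\mathbb E}[f(x_t)]$ satisfies:*

- *(Fairness) For each $i\in[L]$,*
$$
u^i\ \ge\ \gamma\tau^i-\delta f_{\max}-\frac\delta L R^{\mathcal A}-\frac\delta L R^{\mathcal Z}.
$$
- *(Regret)*
$$
\mathrm{Reg}:=\gamma\cdot\text{ONLINE-OPT}-\sum_{i\in[L]}u^i\ \le\ R^{\mathcal A}+R^{\mathcal Z}.
$$

*Proof.* Let $P^\star$ solve (2), and put $v=f(P^\star)$. By (1), $\bar{\mathbb E}[f_t(x_t)]=u$ and $\bar{\mathbb E}[g_t(P^\star)]=\text{ONLINE-OPT}+\bar{\mathbb E}\langle\alpha_t,v\rangle$. Hence, for each $a\in[0,L/\delta]^L$,

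$$
\mathrm{Reg}-R^{\mathcal Z}\ \le\ \bar{\mathbb E}\langle\alpha_t,\,f_t(x_t)-\gamma v\rangle\ \le\ \bar{\mathbb E}\langle\alpha_t,\,f_t(x_t)-\gamma\tau\rangle\ \le\ \langle a,\,u-\gamma\tau\rangle+R^{\mathcal A}. \tag{5}
$$

The first inequality is (3) at $P^\star$, rearranged. The second holds because $\alpha_t\ge0$ and $v\ge\tau$. The third is (4).

Taking $a=0$ gives the regret bound. Taking $a=(L/\delta)e_i$, where $e_i$ is the $i$-th unit vector, and using $\mathrm{Reg}\ge-Lf_{\max}$ gives the fairness bound. $\square$

**Remark 1** (Comparison with the Original Statement). The proceedings version prints $\frac\gamma T\cdot\text{ONLINE-OPT}$ in the regret bound. The benchmark is already a per-round quantity, so we have proved the stronger form without the factor $1/T$. The constants are otherwise identical, and the rates for the running examples carry over. For fixed $\delta$, with online gradient descent as $\mathcal A$ [Zinkevich, 2003], the regret is $O(T^{-1/2})$ in both examples under full information. It is $O(T^{-1/3})$ with the bandit submodular oracle of [Niazadeh *et al.*, 2021].

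Nothing below is needed for Theorem 1. A third choice of $a$ in (5) strengthens its fairness bound.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $R^{\mathcal A}+R^{\mathcal Z}\ge0$, then*

$$
V:=\sum_{i\in[L]}\max\{\gamma\tau^i-u^i,\,0\}\ \le\ \frac{\delta}{L+\delta}\Big((L-1)f_{\max}+R^{\mathcal A}+R^{\mathcal Z}\Big).
$$

*Proof.* Let $S=\{i:u^i<\gamma\tau^i\}$, which we may assume is non-empty. The box has finitely many vertices, so (5) holds at all of them simultaneously, even in the conditional version. The vertex $a=(L/\delta)\mathbf 1_S$ gives

$$
\mathrm{Reg}+(L/\delta)V\le R^{\mathcal A}+R^{\mathcal Z}.
$$

In the sum $\mathrm{Reg}=\sum_i(\gamma v^i-u^i)$, the terms in $S$ add up to at least $V$, and each other term is at least $-f_{\max}$. Thus $\mathrm{Reg}\ge V-(L-1)f_{\max}$, and the claim follows. $\square$

## 4 Examples

We use two small instances to show the limits of these guarantees. Both have $\mathcal C=\{y,z\}$ and $\gamma=f_{\max}=1$.

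**Example 1** (**The slack in Corollary 1 is optimal**). Let $L\ge2$, $\delta\le1$, and $0<\theta<\delta(L-1)/(L+\delta)$. Take deterministic rewards

$$
f(y)=\tau=(\theta,0,\dots,0),\qquad f(z)=(0,1,\dots,1).
$$

Action $y$ is feasible. Whatever $\mathcal A$ plays,

$$
g_t(z)-g_t(y)\ \ge\ (L-1)-(1+L/\delta)\theta\ =:\ c\ >\ 0.
$$

Applying (3) to the point mass at $z$ shows that the average probability of playing $y$ is at most $R^{\mathcal Z}/c$. So $u^1\le\theta R^{\mathcal Z}/c$, and for every pair of no-regret oracles the violation of group 1 tends to $\theta$. This limit can be arbitrarily close to the slack in Corollary 1.

**Example 2** (**Rewards and regrets must be averaged in the same way**). One might read the original theorem as an almost sure bound on *conditional* rewards in terms of *worst-case* regrets. That claim is false.

Let $L=1$, $\tau=3/4$, and $\delta=1/8$. Let $f_t(z)=1/2$, and let the values $f_t(y)$ be independent Bernoulli variables with mean $3/4$, so that $y$ is feasible. Use oracles that compute $P_t$ and $\alpha_t$ deterministically and have worst-case regrets $R^{\mathcal Z},R^{\mathcal A}\to0$, such as exponential weights and online gradient descent.

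With probability $4^{-T}$, every $f_t(y)$ is zero. On this event $g_t(z)-g_t(P_t)\ge P_t(y)/2$, so $\frac1T\sum_tP_t(y)\le2R^{\mathcal Z}$. Therefore

$$
\frac1T\sum_{t\in[T]}\mathbb E[f(x_t)\mid\mathcal H_t]\ =\ \frac12+\frac1{4T}\sum_{t\in[T]}P_t(y)\ \le\ \frac12+\frac{R^{\mathcal Z}}2 .
$$

The claimed lower bound tends to $5/8$, so it fails on this event for large $T$.

**Remark 2** (High Probability). The mixed claim does hold with high probability, up to a vanishing term. Suppose $P_t$ and $\alpha_t$ are determined by $\mathcal H_t$, and the numbers $R^{\mathcal Z},R^{\mathcal A}$ bound the regrets in Definitions 1 and 2 on every run.

The proof of Theorem 1 uses (3) and (4) for only $L+2$ sequences $X_t$. These are $\gamma g_t(P^\star)-g_t(P_t)$, and $\langle\alpha_t-a,\ell_t\rangle$ for $a=0$ and $a=(L/\delta)e_i$. Each $X_t$ is $\mathcal H_{t+1}$-measurable, with $|X_t|\le K:=L(1+L/\delta)f_{\max}$. For any such sequence, the Hoeffding–Azuma inequality [Cesa-Bianchi and Lugosi, 2006, Appendix A] gives

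$$
\Pr\Big[\frac1T\sum_{t\in[T]}\big(\mathbb E[X_t\mid\mathcal H_t]-X_t\big)>\varepsilon\Big]\le e^{-T\varepsilon^2/(2K^2)}.
$$

By a union bound, with probability at least $1-\eta$, both conclusions hold for the conditional rewards after adding $K\sqrt{2\ln((L+2)/\eta)/T}$ to each regret.

## 5 Discussion

The original argument was already short, and ours rests on the same primal-dual mechanism. The gain is that each step of (5) is one of the theorem's hypotheses, so no intermediate result remains to be proved.

None of the three hypotheses can be dropped. Take $L=2$, $\gamma=f_{\max}=1$, $\delta=1/4$, and deterministic rewards $f(y)=\tau=(1/2,0)$ and $f(z)=(0,1)$. Group 1 has limiting violation at least $1/2>\delta$ in each of the following cases:

- $\mathcal Z$ ignores its feedback and always plays $z$.
- $\mathcal A$ never moves from $\alpha_1$, so that a no-regret $\mathcal Z$ settles on $z$.
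- $\tau^1$ is raised to the infeasible value $1$.

Every proof must therefore use both regret bounds and feasibility, and the chain (5) uses each exactly once. Finally, [Golrezaei *et al.*, 2024] suggest that a different method might avoid the slack in the fairness bound. Example 1 shows that, for fixed $\delta$, a better analysis of Algorithm 1 cannot.
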